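\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{sublemma}{Sublemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Universal approximation of control systems by\\
neural networks that are themselves flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recurrent neural networks can approximate the flow of a control system, but
the approximant need not obey the semigroup law, so its predictions depend on
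how time is cut into steps. We ask whether the law can be made to hold exactly
on the original state space. We prove that gated ReLU networks which are exact
flows are universal approximators if and only if the state dimension is at
least three. Without gates, they are universal if and only if, in addition,
there is no input. With the usual smooth activations, they are universal in no
dimension above one. The three obstructions are planar saddles, fold
bifurcations and limit cycles, and they hold for networks of every size.
\end{abstract}

\section{Introduction}

A continuous-time system can be learned through its solution operator, which
avoids numerical integration at prediction time~\cite{Bilos,ChenWu}. For
systems with inputs, Aguiar, Das and Johansson~\cite{ADJ} proved that a
discrete-time Recurrent Neural Network (RNN) approximates this operator, the
\emph{flow}, uniformly on compact sets. A flow is defined by two axioms, the
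identity law and the semigroup law~\cite{Sontag}. The approximant of~\cite{ADJ}
is built to be continuous and to satisfy the first axiom exactly, but the
second is left aside. A model without it gives different predictions for one
step and for two half-steps under the same input.

The semigroup law has been used as a training penalty~\cite{ChenWu} and as a
diagnostic~\cite{Shikhman}. Neural ordinary differential equations~\cite{NODE}
satisfy it, but only when integrated exactly. The closest work to ours is that
of Bizzi, Nissenbaum and Pereira~\cite{NCF}, who conjugate an affine flow by
an invertible network (see also~\cite{He}). They obtain universality for
systems without inputs by adding coordinates which remove all equilibria and
recurrence. The law then holds in the enlarged space, and in general it is lost
on projection to the original state. Liu, L\"u and Zuazua~\cite{LLZ} show that
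time-$T$ maps of semiflows are not dense among continuous maps. That
obstruction does not apply when the target is itself a flow.

In this paper we ask whether a finite network can approximate a given flow
while being \emph{exactly} a flow on the same state space.

Our contribution has two parts. The first is a construction, in every state
dimension $n\ge3$ and for any number of inputs, of ReLU networks with
multiplicative gates that do this. One network serves all piecewise constant
inputs, whatever their switching times. The second is a set of obstructions
showing that the dimension bound, the gates and the nonsmooth activation are
all needed. They also show that the architecture of~\cite{ADJ}, with a standard
activation, cannot be both arbitrarily accurate and a flow on the example
studied there.

Several ingredients have classical origins. Away from equilibria we use ordered
patches~\cite{AnconaBressan} and discontinuities transverse to the
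motion~\cite{Bressan,Burden}. The rigidity of piecewise linear group actions
was observed by Gluck~\cite{Gluck}, the absence of recurrence in o-minimal
flows is basic to~\cite{Nicolaescu}, and polynomial flows are studied
in~\cite{BassMeisters}. Our count of crossings in the plane follows the
reasoning of Poincar\'e--Bendixson and Khovanskii~\cite{Khovanskii}. The main
new work concerns equilibria and their dependence on the input.

Sections~\ref{sec:prelim} and~\ref{sec:arch} fix the setting, and
Section~\ref{sec:main} states the results. Section~\ref{sec:real} turns
suitable vector fields into networks, and Section~\ref{sec:proof} uses this to
prove the approximation theorems. The obstructions are proved in
Section~\ref{sec:obst} and illustrated in Section~\ref{sec:example}.
Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
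We write $r_+=\max(r,0)$, applied coordinatewise to vectors, and
$\Norm{\cdot}$ for the Euclidean norm. A \emph{box} is a product of compact
intervals of positive length. A \emph{polyhedron} is a finite union of compact
convex polytopes. A map is \emph{PL} if it is continuous and piecewise affine
with finitely many pieces. A set is \emph{semilinear} if it is a Boolean
combination of half-spaces. Projections of semilinear sets are semilinear, and
a continuous map on a polyhedron with semilinear graph is PL. The \emph{index}
of an isolated zero of a vector field is its local Brouwer degree.

A curve is \emph{polygonal} if it is PL on compact time intervals, and
$\dot\xi^+$ denotes its right derivative. We often use the following fact,
in which $w$ is an arbitrary function.
\begin{itemize}
\item[(U)] Two polygonal solutions of $\dot\xi^+=w(\xi)$ with the same initial
point coincide.
\end{itemize}
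Indeed, if they agree at time $s$, then both equal
$\xi(s)+(s'-s)w(\xi(s))$ for $s'$ slightly larger than $s$.

\subsection{Flows of control systems}
Let $X\subset\R^n$ be open and let $\Omega\subset\R^m$ be a box of input
values. We allow $m=0$, in which case $\Omega$ is a point. A \emph{system} is
an equation
\begin{equation}\label{eq:ode}
\dot x=f(x,u),
\end{equation}
where $f:X\times\R^m\to\R^n$ is continuous and Lipschitz in $x$ on compact
sets, and solutions with constant input in $\Omega$ exist for all $t\ge0$.
Its flow $\varphi$ satisfies
\begin{equation}\label{eq:axioms}
\begin{aligned}
\varphi(0,x,u)&=x,\\
\varphi(s+t,x,u)&=\varphi(t,\varphi(s,x,u),u(s+\cdot)).
\end{aligned}
\end{equation}
For zero-order hold inputs, every flow covered by~\cite[Theorem~1]{ADJ} has
this form, with $f(x,\omega)=(\Psi(0,x,\omega)-x)/\Delta$ in the notation used
there.

Suppose $f$ is $C^1$. An \emph{equilibrium} is a zero of $f$ in
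$X\times\Omega$. It is \emph{nondegenerate} if $\det D_xf\ne0$ there. For
$n\le2$ we call it a \emph{saddle} if $\det(-D_xf)<0$; when $n=1$ this means a
repelling point. The system has a \emph{fold} in a closed ball $B\subset X$ if
there is a segment $[\omega_0,\omega_1]\subset\Omega$ such that
$f(\cdot,\omega_0)$ has a nondegenerate zero in $B$, while $f$ has no zero on
$\partial B\times[\omega_0,\omega_1]$ or on $B\times\{\omega_1\}$. Every
saddle-node bifurcation at an interior point of $\Omega$ gives a fold.

\subsection{Classes of networks}
A \emph{ReLU network} is a finite composition of affine maps and
$r\mapsto r_+$. These networks are exactly the PL
maps~\cite[Theorem~2.1]{Arora}. By extending a triangulation, every PL map on a
polyhedron extends to a ReLU network.

A \emph{gated ReLU network} may also multiply two signals. It is then
\emph{piecewise polynomial}: continuous, and polynomial on each of finitely
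many semialgebraic sets covering its domain.

A map is \emph{tame analytic} if it is real analytic on the whole Euclidean
space and definable in an o-minimal expansion of the real field. This includes
all networks built from affine maps, products, and the tanh, logistic,
softplus, SiLU, GELU or arctan activations~\cite{Speissegger}. From
o-minimality we use only that a definable function of one variable has a limit
in $[-\infty,\infty]$ at $+\infty$~\cite[Chapter~3]{vdD}.

\section{Architecture Definition}\label{sec:arch}

\subsection{Class of inputs}
Let $\U$ be the set of right-continuous piecewise constant functions
$u:\R_{\ge0}\to\Omega$ with finitely many switches in each bounded interval.
No sampling grid is fixed, so $\U$ is invariant under the shifts
in~\eqref{eq:axioms}.

\subsection{Exact cells}
Fix a maximal step $\Delta>0$. A \emph{cell} is a continuous map
$h:\R\times\R^n\times\R^m\to\R^n$. Given $u\in\U$, cut $[0,t)$ into intervals
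of lengths $t_0,\dots,t_{N-1}\le\Delta$ on which $u$ has constant values
$\omega_0,\dots,\omega_{N-1}$, and run the RNN
\begin{equation}\label{eq:rnn}
x_0=x,\qquad x_{k+1}=h(t_k,x_k,\omega_k).
\end{equation}
This is the recursion used in~\cite{ADJ} to represent the true flow, with a
network in place of the true one-step map.

\begin{definition}
A cell is \emph{exact on} an open set $Y\subset\R^n$ if
\begin{equation}\label{eq:exact}
h(0,x,\omega)=x,\quad h(s+t,x,\omega)=h(t,h(s,x,\omega),\omega)
\end{equation}
for all $x\in Y$, $\omega\in\Omega$ and $s,t\ge0$ with $s+t\le\Delta$. It is
\emph{exact} if it is exact on $\R^n$.
\end{definition}

For an exact cell, refining the subdivision does not change $x_N$. Hence
$\hat\varphi(t,x,u):=x_N$ is well defined and satisfies~\eqref{eq:axioms} for
all $s,t\ge0$ and $u\in\U$. Conversely, on constant inputs any continuous model
satisfying~\eqref{eq:axioms} is generated in this way by its restriction to
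$t\le\Delta$. Obstructions for cells therefore apply whatever hidden variables
a model uses internally.

For an arbitrary cell, let $\psi_t^\omega(x)$ be the output of~\eqref{eq:rnn}
for the constant input $\omega$ and the steps
$\Delta,\dots,\Delta,t-\lfloor t/\Delta\rfloor\Delta$. Let
$\varphi_t^\omega(x)$ be the corresponding true state. If $h$ is exact on $Y$,
refinement of subdivisions gives
$\psi^\omega_{s+t}(x)=\psi^\omega_t(\psi^\omega_s(x))$ for as long as the model
trajectory of $x$ remains in $Y$.

\section{Statement of the Main Results}\label{sec:main}

We say that a class of cells \emph{approximates} a system on a compact set
$K\subset X$ if, for all $T,\eps>0$, it contains an exact cell with
\begin{equation*}
\Norm{\varphi(t,x,u)-\hat\varphi(t,x,u)}<\eps
\end{equation*}
whenever $t\le T$, $u\in\U$ and $\varphi([0,t],x,u)\subset K$.

\begin{theorem}\label{thm:main}
If $n\ge3$, gated ReLU networks approximate every system on every compact
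set. If moreover $m=0$, so do ReLU networks.
\end{theorem}

On a fixed sampling grid, the trajectories of duration $T$ from a compact set
stay in a compact set. For zero-order hold inputs, Theorem~\ref{thm:main}
thus gives the error bound of~\cite[Theorem~1]{ADJ} together with both
axioms~\eqref{eq:axioms}.

The obstructions need only local exactness and constant inputs. We say that a
class \emph{misses} a system on $Y$ if there are $T,\eps>0$ and a compact
$K\subset X$ such that every cell of the class which is exact on $Y$ satisfies
$\Norm{\varphi^\omega_t(x)-\psi^\omega_t(x)}\ge\eps$ for some $t\le T$,
$x\in K$ and $\omega\in\Omega$.

\begin{theorem}\label{thm:obst}
Let $f$ be $C^1$ and let $Y\subset X$ be open.
\begin{enumerate}[(a)]
\item If $n\le2$ and $Y$ contains a saddle, then piecewise polynomial cells
miss the system on $Y$.
\item If the system has a fold in a ball $B\subset Y$, then ReLU networks miss
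it on $Y$.
\item If $Y$ contains an asymptotically stable nonconstant periodic orbit for
some constant input, then tame analytic cells miss the system on $Y$.
\end{enumerate}
\end{theorem}

Call a class \emph{universal} for $(n,m)$ if it approximates every system with
these dimensions on every compact set.

\begin{corollary}
Gated ReLU networks are universal if and only if $n\ge3$. ReLU networks are
universal if and only if $n\ge3$ and $m=0$. Tame analytic cells are not
universal for any $n\ge2$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. For the rest, apply
Theorem~\ref{thm:obst} to $\dot x_1=x_1$, to $\dot x_1=x_1-x_1^3+u_1$ with
$\Omega=[-1,1]^m$, and to the van der Pol oscillator. In each case put
$\dot x_i=-x_i$ in the remaining coordinates.
\end{proof}

Parts (a) and (b) have a converse. Given a box $Q\subset\R^n$, call a
continuous map $g:Q\times\Omega\to\R^n$ \emph{inward} if, for every $\omega$,
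its outer normal component is negative on each closed facet of $Q$.

\begin{theorem}\label{thm:nondeg}
Let $f$ be $C^1$ and inward on a box $Q\subset X$. Suppose that all equilibria
in $Q\times\Omega$ are nondegenerate and, if $n\le2$, that none is a saddle.
Then ReLU networks approximate the system on $Q$.
\end{theorem}

Consider an inward $C^1$ system which either has only nondegenerate equilibria
in $Q\times\Omega$ or has a saddle-node bifurcation in the interior. For
$n\le2$ such a bifurcation produces saddles, so the three theorems give a
complete criterion. Gated ReLU networks approximate the system on $Q$ exactly
when $n\ge3$ or there is no saddle in $Q$. ReLU networks do so exactly when, in
addition, there is no fold in $Q$.

Finally, we explain why we use deep cells in~\eqref{eq:rnn} instead of the
interpolated single-layer RNN of~\cite{ADJ}. With $\tau=t/\Delta$, the first
period of that model is the cell
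\begin{equation}\label{eq:adj}
\gamma\big((1-\tau)\beta(x)+\tau\sigma(A\beta(x)+B\omega+a\tau+b)\big),
\end{equation}
where $\sigma$ is bounded and $\beta,\gamma$ are affine maps or
$\sigma$-networks.

\begin{proposition}\label{prop:adj}
If $\sigma$ is real analytic, then \eqref{eq:adj} is exact on no nonempty open
set. If $\sigma$ is piecewise polynomial, $\beta$ and $\gamma$ are affine, and
\eqref{eq:adj} is exact, then every map $\psi_t^\omega$ preserves volume.
\end{proposition}

\section{Realising Vector Fields by Exact Cells}\label{sec:real}

In this section and the next, $Q$ is a box and $D=Q\times\Omega$. Interiors
and neighbourhoods of subsets of $\Omega$ or $D$ are taken relative to these
sets.

\begin{definition}
Let $C\subset\Omega$ be compact and let $\ell:\R^{n+m}\to\R$ be $C^1$. The
\emph{body} and the \emph{wall} of the pair $(\ell,C)$ are the subsets of
$Q\times C$ where $\ell\le0$ and $\ell=0$, respectively. The pair
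\emph{catches} $(x,\omega)\in D$ if $\ell(x,\omega)<0$ and $\omega\in\Int C$.
It is a \emph{$\delta$-trap} for $g:D\to\R^n$ if $\Norm g<\delta$ on its body
and $\langle\nabla_x\ell,g\rangle<0$ on its wall.
\end{definition}

\begin{theorem}\label{thm:real}
Let $g$ be inward, and suppose that finitely many $\delta$-traps
$(\ell_j,C_j)$ catch all its zeros. Then there is an exact gated ReLU cell
whose trajectories $\xi(t)=\psi_t^\omega(x)$, $(x,\omega)\in D$, are polygonal,
remain in $Q$, and satisfy
\begin{equation}\label{eq:defect}
\Norm{\dot\xi^+-g(\xi,\omega)}\le\delta .
\end{equation}
If $C_j=\Omega$ for all $j$, the cell can be taken to be a ReLU network.
\end{theorem}

The proof combines a PL flow away from the zeros with a clock that slows down
each time a trap is entered.

\begin{lemma}\label{lem:pl}
Let $G:\R^d\to\R^d$ be continuous and nowhere zero on a nonempty polyhedron
$M$, and let $\eta>0$. There exist an open set $W\supset M$, a map
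$v:W\to G(M)$ with $\Norm{v-G}\le\eta$, a time $t_*>0$, and a PL map
$P:[0,t_*]\times M\to W$ such that $P(\cdot,p)$ solves $\dot\xi^+=v(\xi)$,
$\xi(0)=p$.
\end{lemma}
\begin{proof}
Let $\mu=\min_M\Norm G$. Choose $r>0$ such that
$\Norm{G(p)-G(q)}<\min(\eta,\mu/\sqrt d)$ whenever $p\in M$ and
$\Norm{p-q}\le3r\sqrt d$. For $p\in M$, take an orthonormal frame centred at
$p$ in which all coordinates of $G(p)$ equal $\Norm{G(p)}/\sqrt d$, and
consider the half-open cube $[-r,r)^d$ in this frame. The interiors of finitely
many such cubes $B_1,\dots,B_N$, with centres $p_i$, cover $M$. Let $W$ be the
union of these interiors. Put $v(q)=G(p_i)$, where $i$ is the least index with
$q\in B_i$. Then $\Norm{v-G}\le\eta$. Choose $t_*$ with
\begin{equation*}
t_*\max_M\Norm G<\min\big(r,\dist(M,\R^d\setminus W)\big).
\end{equation*}

Let $V(q)$ be the convex hull of the values that $v$ takes arbitrarily near
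$q$. This map is upper semicontinuous with nonempty compact convex values.
Hence $\dot\xi\in V(\xi)$ has a solution on $[0,t_*]$ from each $p\in M$, and
uniform limits of solutions are solutions~\cite[\S7]{Filippov}.

Suppose a solution $\xi$ meets $\overline{B_i}$. Every $G(p_j)$ with
$\overline{B_j}$ meeting $\xi$ has $\Norm{p_j-p_i}\le2r\sqrt d+r$, so its
coordinates in the frame of $B_i$ are positive. All coordinates of $\xi$ in
that frame are therefore strictly increasing. This has two consequences.
First, $\xi$ meets each $\partial B_i$ at most $2d$ times. As $v$ is locally
constant off these boundaries, $\xi$ is polygonal with at most $2dN+1$ edges.
Second, since the cubes are half-open, membership of $\xi(s)$ in $B_i$ is
unchanged when $s$ increases slightly. Thus $v(\xi(\cdot))$ is
right-continuous, and $\dot\xi^+=v(\xi)$ at all times.

By (U) the solution $P(\cdot,p)$ is unique, and by the Arzel\`a--Ascoli theorem
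$P$ is continuous. There are finitely many possible sequences of edge
velocities. For each, the statement that a polygon with these velocities
solves the equation and leads from $p$ to $q$ in time $s$ is a quantified
combination of linear inequalities in $s,p,q$ and the edge durations. The graph
of $P$ is therefore semilinear, and $P$ is PL.
\end{proof}

\begin{lemma}\label{lem:clock}
For $j=1,\dots,J$, let $\tau_j\ge0$, $c_j\in[0,1]$ and
$S_j(r)=r-(1-c_j)(r-\tau_j)_+$. For $t\ge0$ define
\begin{equation}\label{eq:clock}
\theta(t)=\max_{\pi}\ S_{\pi(J)}\circ\dots\circ S_{\pi(1)}(t),
\end{equation}
where $\pi$ ranges over all permutations. Then $\theta$ is polygonal,
$0\le\theta(t)\le t$, and
$\dot\theta^+(t)=\prod_{j:\,\tau_j\le\theta(t)}c_j$.
\end{lemma}
\begin{proof}
Each $S_j$ is nondecreasing, satisfies $S_j(r)\le r$, fixes $[0,\tau_j]$
pointwise, and maps $[\tau_j,\infty)$ into itself. This gives the first two
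assertions.

If $\tau_i\le\tau_j$, then $S_jS_i\ge S_iS_j$. Indeed, when
$S_i(r)\le\tau_j$ we have $S_jS_i(r)=S_i(r)\ge S_iS_j(r)$. Otherwise all four
maps act by their second affine branch, and the difference is
$(1-c_i)(1-c_j)(\tau_j-\tau_i)\ge0$.

Relabel so that $\tau_1\le\dots\le\tau_J$. By adjacent exchanges,
$\theta=\theta_J$, where $\theta_0(t)=t$ and $\theta_k=S_k\circ\theta_{k-1}$.
The chain rule for right derivatives contributes the factor $c_k$ exactly when
$\theta_{k-1}\ge\tau_k$. For $i\ge k$ we have $S_i(r)\ge\tau_k$ if and only if
$r\ge\tau_k$, so this condition is equivalent to $\theta_J\ge\tau_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
\emph{Step 1: polyhedral traps.}
The zero set $Z$ of $g$ is compact. Shrinking the $C_j$ slightly, we may assume
that they are polyhedra. We may then choose PL functions
$c_j:\Omega\to[0,1]$, equal to $1$ outside $C_j$, such that the interiors of
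the sets $\{\ell_j<0,\ c_j=0\}\subset D$ cover $Z$. If $C_j=\Omega$, we keep it
and take $c_j\equiv0$.

Replace each $\ell_j$ by its PL interpolant on a fine regular triangulation.
Values and gradients converge uniformly as the mesh shrinks, and all the
relevant conditions are strict inequalities on compact sets. Write $E_j$ for
the new body, which is a polyhedron. For a fine enough mesh and some
$\eta\in(0,\delta)$, the following hold.
\begin{enumerate}[(i)]
\item $\Norm g<\delta$ on each $E_j$, and $Z$ lies in the interior of
$F:=\bigcup_j(E_j\cap\{c_j=0\})$.
\item If $p$ is on the $j$th wall and $\Norm{y-g(p)}\le\eta$, then every affine
piece of $\ell_j$ at $p$ strictly decreases in the direction $(y,0)$.
\item If $p\in\partial Q\times\Omega$ and $\Norm{y-g(p)}\le\eta$, then $y$
points strictly into $Q$.
\end{enumerate}

\emph{Step 2: entry times.}
Let $M$ be the closure of $D\setminus F$. If $M$ is empty, the cell
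$h(t,x,\omega)=x$ suffices. Otherwise $M$ is a polyhedron on which $g\neq0$.
Extend $g$ continuously to $\R^{n+m}$ and apply Lemma~\ref{lem:pl} to
$G=(g,0)$. The curves $P(\cdot,p)$ keep $\omega$ constant and, by (iii), remain
in $D$.

For $p\in M\cap(Q\times C_j)$, let $\tau_j(p)$ be the first time at which
$P(\cdot,p)$ lies in $E_j$, or $t_*$ if there is none. By (ii), the function
$\ell_j(P(\cdot,p))$ is strictly decreasing near each of its zeros. It is thus
negative at all times after $\tau_j(p)$, and for $s<t_*$,
\begin{equation}\label{eq:entry}
P(s,p)\in E_j\iff s\ge\tau_j(p).
\end{equation}
The strict negativity makes $\tau_j$ upper semicontinuous, and it is lower
semicontinuous because $E_j$ is closed. Its graph is semilinear, so it is PL.

Extend $\tau_j$ by zero to the rest of $E_j$, and then to a nonnegative ReLU
network. Likewise set $P(0,p)=p$ for all $p\in D$, and extend $P$ and the $c_j$
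to ReLU networks.

\emph{Step 3: the cell on $D$.}
For $p=(x,\omega)$, let $\theta(t,p)$ be given by~\eqref{eq:clock} with
parameters $\tau_j(p)$ and $c_j(\omega)$, and put
\begin{equation*}
h_0(t,p)=P(\theta(t,p),p).
\end{equation*}
This is a gated ReLU network. Its only products are those with the factors
$1-c_j(\omega)$, and they disappear if all $c_j\equiv0$. Define
$\kappa(p)=\prod_{j:\,p\in E_j}c_j(\omega)$, which vanishes on $F$. Let
$w=\kappa v$ on $M$ and $w=0$ on $D\setminus M$.

We claim that $h_0(\cdot,p)$ is a polygonal solution of $\dot\xi^+=w(\xi)$ in
$D$ on $[0,t_*)$, starting at $p$. For $p\in M$ this follows from
Lemma~\ref{lem:clock} and~\eqref{eq:entry}; indices with $\omega\notin C_j$
contribute the factor $1$. For $p\in F$, some $j$ has
$\tau_j(p)=c_j(\omega)=0$, so $\theta\equiv0$ and the curve is constant, as
required.

By concatenation and (U), each $p\in D$ has a unique polygonal solution on
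$[0,\infty)$, and these solutions obey the semigroup law. Fix an integer
$N>\Delta/t_*$. For $t\le\Delta$, the solution at time $t$ is the $N$-fold
iterate of $h_0(t/N,\cdot)$ applied to $p$. Its $x$-component
$h_Q(t,x,\omega)$ is again a network of the same class.

Where $\kappa=1$ we have $\Norm{w-G}\le\eta$. Where $\kappa<1$ we have
$\Norm g<\delta$, so that
$\Norm{w-G}\le\kappa\eta+(1-\kappa)\delta\le\delta$. This
proves~\eqref{eq:defect}.

\emph{Step 4: extension to $\R^n$.}
Let $\bar x$ be the coordinatewise projection of $x$ onto $Q$, let
$y=x-\bar x$, and set
\begin{align*}
h(t,x,\omega)={}&h_Q\big((t-\Norm y_\infty)_+,\bar x,\omega\big)\\
&+(y-t\mathbf 1)_+-(-y-t\mathbf 1)_+ ,
\end{align*}
where $\mathbf 1=(1,\dots,1)$. Outside $Q$, the trajectories have right
derivative $-\sign(x-\bar x)$. After reaching $Q$ they follow $h_Q$. By (U),
$h$ is exact.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:nondeg}}
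\label{sec:proof}

The idea is to enclose every equilibrium, stable or not, in a small attracting
body. Where $f$ is small, its direction can be changed at little cost, so the
only constraint is topological: the Euler characteristic of the body must equal
the index of $-f$ inside it. For $n\ge3$, a ball with handles has connected
boundary and can have any Euler characteristic up to $1$. We first arrange that
no larger index occurs, for all input values at once.

\begin{lemma}\label{lem:saw}
Let $f_0:\R^n\times\Omega\to\R^n$ be continuous and $L$-Lipschitz in $x$, and
let $\delta>0$. There is a continuous $g_1$ with $\Norm{g_1-f_0}\le\delta$ such
that, for every $\omega$, each zero of $g_1(\cdot,\omega)$ is isolated and has
index $-1$, $0$ or $1$.
\end{lemma}
\begin{proof}
Put $a=\delta/\sqrt n$, choose $N>L/a$, and let
\begin{equation*}
g_1(x,\omega)_i=f_0(x,\omega)_i+a\dist(Nx_i,2\mathbb Z).
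\end{equation*}
If $g_1(x,\omega)=0$, then for small $y$ we have
$g_1(x+y,\omega)=A(y)+\rho(y)$. Here $\Norm{\rho(y)}\le L\Norm y$, and each
component $A_i$ is one of the functions $\pm aNy_i$ or $\pm aN|y_i|$. Since
$\Norm{A(y)}=aN\Norm y>L\Norm y$ for $y\neq0$, the zero is isolated and has the
index of $A$. This is $\pm1$ if $A$ is linear. Otherwise $A$ omits an open
half-space, and the index is $0$.
\end{proof}

Below, two maps are called \emph{homotopic} if they are nowhere zero and
homotopic as maps into $\R^n\setminus\{0\}$.

\begin{lemma}\label{lem:handle}
Let $x^0$ be an isolated zero of a continuous vector field $g$, and let $k$ be
the index of $-g$ at $x^0$. Suppose that $k=1$, or that $n\ge3$ and $k\le1$.
Then every neighbourhood of $x^0$ contains a compact set $\{\ell\le0\}$, with
$\ell:\R^n\to\R$ smooth and $\ell(x^0)<0$, such that $g$ and $-\nabla\ell$ are
homotopic on $\{\ell=0\}$.
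\end{lemma}
\begin{proof}
Let $H$ be a small smooth ball with $1-k$ one-handles attached, containing
$x^0$ in its interior and no other zero. Let $\ell$ be a defining function for
$H$. If $n=1$, then $k=1$ says that $g$ points into the interval $H$ at both
ends, and we are done. Otherwise $\partial H$ is connected. On $\partial H$ the
direction of $-g$ has degree $k$, and the outer normal has degree
$\chi(H)=k$~\cite[\S6]{Milnor}. By Hopf's theorem, maps of equal degree from a
closed connected oriented $(n-1)$-manifold to $S^{n-1}$ are
homotopic~\cite[\S7]{Milnor}.
\end{proof}

Now let $g_1$ be inward on $Q$, with zero set $Z\subset D$. The open set
\begin{equation*}
O_\delta=\{(x,\omega)\in D:\ x\notin\partial Q,\
\Norm{g_1(x,\omega)}<\delta\}
\end{equation*}
contains $Z$. Call $(\ell,C)$ a \emph{pre-trap in} $O\subset O_\delta$ if its
body lies in $O$ and if $g_1$ and $-\nabla_x\ell$ are homotopic on its wall.

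\begin{lemma}\label{lem:turn}
Given finitely many pre-traps in $O_\delta$ with pairwise disjoint walls, there
is an inward $g$ with zero set $Z$ and $\Norm{g-g_1}\le2\delta$ for which they
are all $\delta$-traps.
\end{lemma}
\begin{proof}
The walls and $D\setminus O_\delta$ are disjoint closed subsets of
$D\setminus Z$. Define a unit vector field $e$ on their union as the direction
of $-\nabla_x\ell_j$ on the $j$th wall, and as that of $g_1$ on
$D\setminus O_\delta$. Then $e$ is homotopic to the restriction of
$g_1/\Norm{g_1}$. Borsuk's theorem states that a sphere-valued map on a closed
subset extends if it is homotopic to one that
extends~\cite[Theorem~VI~5]{HW}. Thus $e$ extends to $D\setminus Z$. Put
$g=\Norm{g_1}e$ there and $g=0$ on $Z$. This field is continuous, has the same
norm as $g_1$, and equals $g_1$ outside $O_\delta$. The claims follow.
\end{proof}

\begin{lemma}\label{lem:cover}
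Let $n\ge3$, and let the zeros of the inward field $g_1$ be as in
Lemma~\ref{lem:saw}. Then $Z$ is caught by finitely many pre-traps in
$O_\delta$ with pairwise disjoint walls.
\end{lemma}
\begin{proof}
Call a pre-trap $(\ell,C)$ \emph{full} if $\ell<0$ on $Z\cap(Q\times C)$. This
is preserved when $C$ shrinks. Let $O$ be any open set with
$Z\subset O\subset O_\delta$.

Every $\omega_0\in\Omega$ lies in $\Int C$ for some full pre-trap $(\ell,C)$ in
$O$. To see this, apply Lemma~\ref{lem:handle} at the finitely many zeros of
$g_1(\cdot,\omega_0)$ in $Q$, using disjoint neighbourhoods inside the slice of
$O$. Let $\ell(x)$ be the product of the resulting functions, or $1$ if there
are none. Let $C$ be a small compact convex neighbourhood of $\omega_0$. By
compactness, the body lies in $O$ and $\ell<0$ at all zeros over $C$.
Contracting $C$ to $\omega_0$ gives the homotopy on the wall.

We now show that, for every such $O$ and every polyhedron
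$\Lambda\subset\Omega$, there are finitely many full pre-traps in $O$ with
disjoint walls whose sets $\Int C_j$ cover $\Lambda$. Taking $\Lambda=\Omega$
then proves the lemma. We use induction on $\dim\Lambda$, starting from the
empty set.

Triangulate $\Lambda$ so finely that each simplex $\Lambda_j$ of top dimension
lies in $\Int C_j$ for some full pre-trap $(\ell_j,C_j)$ in $O$. Removing their
walls from $O$ leaves an open set $O'\supset Z$. Apply the induction hypothesis
to $O'$ and the union of the simplices of lower dimension. The resulting
pre-traps cover an open neighbourhood $U$ of that union, and their walls avoid
each other and the first walls. The compact sets $\Lambda_j\setminus U$ are
pairwise disjoint, so we can shrink the $C_j$ to pairwise disjoint compact
neighbourhoods of them. The two families together are as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
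Take a smooth cutoff $\zeta$ with compact support in $X$ and $\zeta=1$ on $K$.
Put $f_0=\zeta f-(1-\zeta)x$, which is $L$-Lipschitz in $x$ on
$\R^n\times\Omega$ for some $L$. Let $Q=[-r,r]^n$, with $r\ge1$, contain the
support of $\zeta$ in its interior, and let $0<\delta<1$.

The field $g_1$ of Lemma~\ref{lem:saw} is inward on $Q$.
Lemmas~\ref{lem:cover} and~\ref{lem:turn} give a field $g$ with
$\Norm{g-f_0}\le3\delta$ to which Theorem~\ref{thm:real} applies. For $x\in K$
and any $u\in\U$, the resulting trajectory $\xi=\hat\varphi(\cdot,x,u)$
satisfies $\|\dot\xi^+-f_0(\xi,u)\|\le4\delta$. While the true trajectory stays
in $K$, it solves $\dot x=f_0(x,u)$. Gr\"onwall's inequality bounds their
distance by $4\delta Te^{LT}$, which is less than $\eps$ for small $\delta$.

If $m=0$, every nonempty $C_j$ equals $\Omega$, so no gates occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nondeg}]
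Take $g_1=f$. The hypotheses persist on a slightly larger box of inputs. By the
implicit function theorem the zero set is a finite covering of that box, which
is convex. Hence $Z$ is a disjoint union of graphs of $C^1$ maps $x_j(\omega)$,
and these extend to $C^1$ maps on $\R^m$. Choose $\rho>0$ so that the tubes
$\Norm{x-x_j(\omega)}\le\rho$, $\omega\in\Omega$, are disjoint and lie in
$O_\delta$.

Fix $\omega_0\in\Omega$. The index of $-f(\cdot,\omega_0)$ at $x_j(\omega_0)$
is $\sign\det(-D_xf)$, which equals $1$ if $n\le2$. Lemma~\ref{lem:handle},
applied in the $\rho$-ball, gives a function $\ell_j^0$. Set
$\ell_j(x,\omega)=\ell_j^0(x-x_j(\omega)+x_j(\omega_0))$. The wall of
$(\ell_j,\Omega)$ deformation retracts onto its slice at $\omega_0$. These
pairs are therefore pre-traps, and they have disjoint walls and catch $Z$.
Apply Lemma~\ref{lem:turn} and Theorem~\ref{thm:real} with $C_j=\Omega$, and
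conclude by Gr\"onwall's inequality as before.
\end{proof}

\section{Obstructions to Exactness}\label{sec:obst}

We omit $\omega$ when it is fixed. A \emph{rest point} of a cell is a point $x$
with $h(t,x)=x$ for all $t\in[0,\Delta]$.

\subsection{Saddles: proof of Theorem~\ref{thm:obst}(a)}
Trajectories near a saddle take arbitrarily long to leave. We show that they
consist of boundedly many polynomial pieces, and that these two facts are
incompatible.

Let $n=2$. Choose affine coordinates with the saddle at $0$ and
$D_xf(0)=\mathrm{diag}(\lambda,-\mu)$, where $\lambda,\mu>0$. Choose $T$ with
$e^{\lambda T},e^{\mu T}\ge2$, and let $K=[-2,2]^2$. After magnifying the
coordinates, $Y$ contains $[-3e^{\lambda T},3e^{\lambda T}]^2$ and $\varphi$ is
within $1/20$ of the linearised flow on $[0,T]\times K$. Suppose that a
piecewise polynomial cell, exact on $Y$, has error below $1/20$ there. Then
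\begin{equation}\label{eq:saddle}
\Norm{\psi_t(x)-(e^{\lambda t}x_1,e^{-\mu t}x_2)}<0.1,
\quad t\le T,\ x\in K.
\end{equation}
Let $R=(-1,1)^2$. A \emph{passage} is an injective segment of a model
trajectory which starts on $\partial R$, ends on the side $x_1=1$, and
otherwise lies in $R$.

\begin{sublemma}\label{sub:long}
There are passages of arbitrarily long duration.
\end{sublemma}
\begin{proof}
For $|a|\le1$, let $\xi(t)=\psi_t(a,1)$, and let $\vartheta(a)\le\infty$ be the
first time at which $|\xi_1|=1$. Applying~\eqref{eq:saddle} at successive
multiples of $T$ shows that $\xi$ stays in $K$ up to time $\vartheta(a)$, with
$|\xi_2(t)|<0.7$ for $T\le t\le\vartheta(a)$.

Let $I_\pm$ be the set of $a$ with $\vartheta(a)<\infty$ and
$\xi_1(\vartheta(a))=\pm1$. If $\xi_1(t)>0.6$ at some $t\le\vartheta(a)$, then
$\xi_1>0.5$ on $[t,t+T]$ and $\xi_1(t+T)>1$, so $a\in I_+$. By continuity,
$I_+$ is open in $[-1,1]$, and likewise $I_-$. These sets are disjoint and
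contain $1$ and $-1$, respectively. Some sequence $a_k\in I_+$ therefore
converges to a point with $\vartheta=\infty$, and then
$\vartheta(a_k)\to\infty$.

Take the part of the trajectory from its last time outside $R$ before $T$ up to
time $\vartheta(a_k)$. It is injective, since a repeated point would, by the
semigroup law, produce an earlier exit. Thus it is a passage.
\end{proof}

\begin{sublemma}\label{sub:pieces}
There is $N$ such that every passage consists of at most $N$ pieces, each
polynomial in $t$ of degree at most $N$.
\end{sublemma}
\begin{proof}
Let $P_1,\dots,P_r$ be the polynomials defining $h$. Let $A_i$ be the set of
$x$ for which $i$ is the least index with $h(t,x)=P_i(t,x)$ for all small
$t\ge0$, and put $V_i=\partial_tP_i(0,\cdot)$. The $A_i$ are semialgebraic and
partition the plane. A passage $\xi$ is piecewise polynomial of bounded degree,
and by the semigroup law $\dot\xi^+=V_i(\xi)$ whenever $\xi\in A_i$. On an open
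time interval spent in one $A_i$, it solves a polynomial differential equation.
It is then analytic, and hence a single polynomial.

Let $q\ne0$ be a polynomial vanishing on $\partial R$ and on all
$\partial A_i$. By semialgebraic stratification~\cite[Chapter~9]{BCR}, there is
a finite set $\Pi$ such that $(R\cap\{q=0\})\setminus\Pi$ is a finite disjoint
union of analytic open arcs, each relatively open in $\{q=0\}$ and with
endpoints in $\Pi$. Enlarging $\Pi$, we may assume that each arc lies in one
$A_i$, and that each $V_i$ is tangent to it either everywhere or nowhere. Each
component of $R\setminus\{q=0\}$ lies in one $A_i$, and a passage visits each
point of $\Pi$ at most once. It therefore suffices to bound the number of
maximal time intervals spent in a given arc $\Sigma$.

Let $V_0$, $V_+$ and $V_-$ be the polynomial fields in force on $\Sigma$ and
along its two sides. By uniqueness of solutions of $\dot x=V_\pm(x)$, a
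trajectory can reach $\Sigma$ from a side, or leave it to that side, only if
the field of that side is transverse to $\Sigma$. If it leaves from
$z\in\Sigma$ to the side $\pm$, then $V_\pm(z)=\dot\xi^+=V_0(z)$.

If $V_0$ is tangent to $\Sigma$, it follows that a passage can leave $\Sigma$
only through an endpoint. Each endpoint is used at most once, so there are at
most two visits.

Otherwise $V_0$ points to one side, say $+$, along all of $\Sigma$. If the
passage meets $\Sigma$, it leaves at once to that side. Hence $V_+$ also points
to the side $+$ along all of $\Sigma$, and arrival from that side is
impossible. Every meeting is thus a transverse crossing from $-$ to $+$. Close
the passage to a Jordan curve with an arc of $\partial R$. As a point moves
along $\Sigma$, the winding number of this curve around it jumps by one, always
in the same direction, at each crossing. The winding number of a Jordan curve
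takes only two values, so there is at most one crossing.
\end{proof}

Take passages whose durations tend to infinity. Along a subsequence they have
the same number of pieces, and the duration of each piece converges in
$[0,\infty]$. Consider the last piece whose duration tends to infinity. It is a
polynomial of bounded degree with values in $\overline R$, so by Markov's
inequality its speed tends uniformly to zero. Let $z_k$ be its point $\Delta$
time units before its end. Along a further subsequence $z_k\to z\in\overline R$,
and $z$ is a rest point.

The trajectory of $z_k$ reaches the side $x_1=1$ within a bounded time. Since
$z$ is a rest point, continuity forces $z$ to lie on that side. But
then~\eqref{eq:saddle} shows that the first coordinate of $\psi_T(z)$ exceeds
$1.9$, a contradiction.

For $n=1$, drop the second coordinate and let passages start anywhere in
$R=(-1,1)$. Sublemma~\ref{sub:long} is proved in the same way.
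Sublemma~\ref{sub:pieces} holds because an injective trajectory meets each of
the finitely many boundary points of the $A_i$ at most once. The last step is
unchanged.\hfill$\square$

\subsection{Folds: proof of Theorem~\ref{thm:obst}(b)}
Let $B'\subset B$ be a closed ball centred at the nondegenerate zero of
$f(\cdot,\omega_0)$ and containing no other zero. On the compact set
\begin{equation*}
A=(\partial B\times[\omega_0,\omega_1])\cup(B\times\{\omega_1\})
\cup(\partial B'\times\{\omega_0\})
\end{equation*}
we have $\mu:=\min_A\Norm f>0$. Choose $T\in(0,\Delta]$ such that
$\Norm{\varphi_t^\omega(x)-x-tf(x,\omega)}\le t\mu/2$ on $[0,T]\times A$.
Suppose that a ReLU cell, exact on $Y$, has error below $T\mu/4$ on
$[0,T]\times B\times\Omega$. Then
\begin{equation}\label{eq:fold}
\Norm{h(t,x,\omega)-x-tf(x,\omega)}<t\Norm{f(x,\omega)}
\end{equation}
on $[T/2,T]\times A$.

A point of $Y$ that is fixed at a time $t\in(0,T]$ is fixed at all multiples of
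$t$ up to $\Delta$, and one of these lies in $[T/2,T]$. By~\eqref{eq:fold},
$h(t,x,\omega)\neq x$ on all of $(0,T]\times A$. The degree of
$h(t,\cdot,\omega_0)-\mathrm{id}$ on $B'$ is thus independent of $t\in(0,T]$,
and by~\eqref{eq:fold} it equals $\pm1$. So $h(T/k,\cdot,\omega_0)$ has a fixed
point in $B'$ for every integer $k\ge1$, and any limit of these points is a
rest point.

Let $I$ be the set of $\omega\in[\omega_0,\omega_1]$ that have a rest point in
$B$. It is closed, contains $\omega_0$, and does not contain $\omega_1$. We
reach a contradiction by showing that $I$ is open in the segment.

The network $h$ is affine on each of $N$ convex sets covering its domain, and
its nonzero time derivatives have norm at least some $c>0$. Let $x\in B$ be a
rest point for $\omega\in I$. Then $x\notin\partial B$. For $\omega'$ near
$\omega$, the curve $h([0,\Delta],x,\omega')$ lies in $B$ and has diameter less
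than $c\Delta/N$. It is affine on some time interval of length at least
$\Delta/N$, so it must be constant there. By~\eqref{eq:exact}, this constant
value is a rest point, and $\omega'\in I$.\hfill$\square$

\subsection{Limit cycles: proof of Theorem~\ref{thm:obst}(c)}
Let $K$ be a compact neighbourhood of the orbit, inside its basin, on which
$f\ne0$. Choose $0<t_1<T$ such that $\varphi_{t_1}$ has no fixed point in $K$
and $\varphi_T(K)\subset\Int K$. If the error on $[0,T]\times K$ is small
enough, then $\psi_{t_1}$ has no fixed point in $K$ and $\psi_T(K)\subset K$.

For an analytic cell, the identities~\eqref{eq:exact} extend to all $s,t\in\R$
and $x\in\R^n$. Hence $\psi_t=h(t,\cdot)$ for all $t\ge0$. Let $x\in K$. By
tameness, each coordinate of $h(t,x)$ has a limit as $t\to\infty$. Since
$h(kT,x)\in K$ for all integers $k\ge0$, the limit is a point of $K$. The
semigroup law makes it a rest point, a contradiction.\hfill$\square$

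\subsection{Proof of Proposition~\ref{prop:adj}}
Let $h$ be the cell~\eqref{eq:adj}. If $\sigma$ is analytic and $h$ is exact on
a nonempty open set, then as above $h(\Delta,\cdot)$ is a bijection of $\R^n$
with inverse $h(-\Delta,\cdot)$. This is impossible, because $h(\Delta,\cdot)$
is bounded.

In the second case, $h(t,x)=x+t\,r(t,x)$ with $r$ continuous and piecewise
polynomial. The field $v=r(0,\cdot)$ is locally Lipschitz, and by exactness
$\psi$ is its flow. Near almost every point, $v$ is polynomial. There $h$ is
analytic for small $t\ge0$, so it agrees with a single polynomial $P(t,x)$.
This polynomial satisfies~\eqref{eq:exact} identically, whence
\begin{equation*}
\det D_xP(t,x)\cdot\det D_xP(-t,P(t,x))=1 .
\end{equation*}
Both factors are polynomials, so they are constant. Differentiating the first
at $t=0$ gives $\operatorname{div}v=0$ almost everywhere, and Liouville's
formula completes the proof.\hfill$\square$

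\section{Example}\label{sec:example}

The test system of~\cite{ADJ} is the FitzHugh--Nagumo oscillator
\begin{equation*}
\begin{aligned}
\tfrac1{50}\,\dot x_1&=x_1-x_1^3-x_2+u,\\
\tfrac45\,\dot x_2&=x_1+0.3-1.4\,x_2 .
\end{aligned}
\end{equation*}
Its equilibria satisfy $u=x_1^3-\frac27x_1+\frac3{14}$, and $\det D_xf$ is a
positive multiple of $3x_1^2-\frac27$. There is therefore a saddle exactly when
\begin{equation*}
\left|u-\tfrac3{14}\right|<\tfrac4{21}\sqrt{2/21},
\end{equation*}
that is, for $u$ between about $0.156$ and $0.273$. Both ends of this interval
are saddle-node bifurcations. The inputs used in~\cite{ADJ} have median $0.2$.

Let $\Omega$ contain the closed interval in its interior. With a bounded
analytic activation, the model~\eqref{eq:adj} is never a flow, by
Proposition~\ref{prop:adj}. With a piecewise polynomial activation,
Theorem~\ref{thm:obst}(a) gives a positive lower bound on the error of every
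model that is a flow, independently of width, depth and hidden dimension.

Now append the decoupled equation $\dot x_3=-x_3$. By Theorem~\ref{thm:main},
the enlarged system is approximated to any accuracy by exact gated ReLU cells.
Its folds persist, so by Theorem~\ref{thm:obst}(b) the gates cannot be removed.

\section{Conclusions}\label{sec:concl}

For gated ReLU networks, the semigroup law is compatible with universal
approximation exactly when the state has at least three dimensions. The third
dimension makes room for the handles that enclose unstable equilibria, and the
gates allow rest points to appear and disappear as the input varies.

The construction is an existence proof. It gives neither a useful bound on
network size nor a parameterisation of exact cells suitable for training, and
its flows are in general not invertible. We have not treated higher-order
holds or periodic activations. It also remains open whether the shallow
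model~\eqref{eq:adj}, with a piecewise polynomial activation and nonlinear
$\beta$ and $\gamma$, can be both exact and universal when $n\ge3$.

\end{document}
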